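\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lm}{\lambda}
\newcommand{\w}{\omega}
\newcommand{\T}{{\mathrm T}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\title{Model-Free Distributed Coordination of Passive Nonlinear Agents from Measured Gradients:\\ A Smoothness Threshold for Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study unknown nonlinear agents whose outputs must converge to the solution of a strongly convex resource allocation problem. Each agent is passive only with respect to the unknown optimum, and it measures its cost gradient only at its current output. Assume a fixed connected undirected graph, known curvature bounds and Lipschitz Hessians. For scalar outputs we give one smooth distributed controller, with five states per agent, that achieves global convergence for all such agents. It needs no steady-state map and no timescale separation, and its bound on the stored energy does not depend on the agent dynamics. A larger controller does the same for vector outputs and for strongly monotone operators that are not gradients. We then show that no weaker modulus of continuity of the Hessians suffices. Under a weaker modulus, every locally Lipschitz, time-invariant, finite-dimensional controller, even a centralized one, has an unbounded trajectory for some costs and some pair of continuous passive agents. It also admits no dynamics-independent bound for smooth agents, or even for linear agents with two outputs. For centralized controllers with exact data, the best possible modulus of continuity of the feedback is that of the Hessians.

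\section{Introduction}

In many coordination tasks the set-points of the agents are not prescribed. They solve an optimization problem, such as the allocation of a common demand at least cost. For integrator agents this problem is well understood \cite{yi}. Two difficulties appear when the agents are physical processes. The input that holds an agent at its optimal output depends on a model that may be unavailable. Also, as in source seeking, a gradient can often be measured only where the agent actually is, so the optimum cannot be computed first and tracked afterwards.

Tang and Yi \cite{tangyi} showed that passivity deals with the second difficulty. They need each agent to be passive only with respect to the optimal equilibrium, which allows undamped internal dynamics. However, their controller contains the exact steady-state input map of each agent, and its gain depends on the Lipschitz constants of these maps. They leave designs based on general monotone operators as an open problem. For a \emph{known} set-point, passivity makes the model unnecessary, since any PI controller will do \cite{jaya}. It is natural to ask whether passivity also makes the model unnecessary for optimization.

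The results we know do not answer this question. Feedback optimization \cite{jokic} treats more general objectives than ours, but it usually requires a stable plant and a sufficiently slow controller \cite{haus,belg}. Timescale separation has been removed under a dominance condition \cite{bianchi}, for order-preserving plants under a small-gain condition \cite{bianchi2}, and for linear plants by means of a dynamic model \cite{yousefi}. Nonlinear plants with measured gradients have been treated by small-gain and internal-model designs, which assume suitable inner control loops or a particular plant structure \cite{liu,he}. Model-free designs for networks of passive agents achieve practical convergence to a prescribed target \cite{sharf}.

We show that the answer depends on the smoothness of the costs. The contributions are as follows.

(i) For strongly convex costs with known curvature bounds and Lipschitz Hessians, one smooth distributed controller regulates all scalar-output agents that are passive at the optimum, on any fixed connected undirected graph (Theorem \ref{thm:pos}(a)). No regulator equation, detectability or open-loop stability is assumed, and a limited shortage of passivity is tolerated.

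(ii) The same holds for $N$ agents with $p$ outputs each and a strongly monotone Lipschitz operator with Lipschitz Jacobian, using $O(N^2p^2)$ states per agent (Theorem \ref{thm:pos}(b)). The key is an integrator that is lossless for all multipliers with positive definite symmetric part at once.

(iii) For locally Lipschitz, time-invariant, finite-dimensional controllers, Lipschitz continuity of the Hessians is the exact threshold (Theorem \ref{thm:neg} and Corollary \ref{cor:iff}). Below it, boundedness fails for some continuous agents, and dynamics-independent bounds fail for smooth and even linear agents. Theorem \ref{thm:tight} determines how rough a centralized controller must then be.

The paper is organized as follows. Section \ref{sec:pre} collects preliminaries and Section \ref{sec:form} states the problem. The results are proved in Section \ref{sec:main}, applications are given in Section \ref{sec:app}, and Section \ref{sec:con} concludes.

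\textsl{Notations:} $|\cdot|$ is the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ is its inner product. For a square matrix, $G_s=(G+G^\T)/2$. The function $\tanh$ acts entrywise, and $J$ is the rotation of $\R^2$ by $\pi/2$. We fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Convex analysis}

A map $F$ is $\mu$-strongly monotone if $(y-y')^\T(F(y)-F(y'))\ge\mu|y-y'|^2$ for all $y,y'$.

A \emph{gauge} is a nondecreasing function $\w\colon(0,\infty)\to(0,1]$ such that $\w(r)/r$ is nonincreasing. It is continuous and subadditive, and $\w(ar)\le a\w(r)$ for $a\ge1$. For $\phi\in C^2(\R^p)$, taken modulo constants, let
\[
\|\phi\|_\w=\sup|\nabla\phi|+\sup|\nabla^2\phi|+\sup_{y\ne y'}\frac{|\nabla^2\phi(y)-\nabla^2\phi(y')|}{\w(|y-y'|)} .
\]
The class $\mathcal C_\w=\{f:\|f-\frac12|\cdot|^2\|_\w\le\frac12\}$ is complete for this distance. Each $f\in\mathcal C_\w$ satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$. Its minimizer $y_f$ satisfies $|y_f|\le\frac12$ and depends continuously on $f$. The gauges $\min\{r,1\}$, $\min\{r,1\}^\alpha$ with $0<\alpha<1$, and $1$ describe Lipschitz, H\"older and merely continuous Hessians.

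\subsection{Graph theory}

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}\ge0$. For scalars, vectors or matrices $w_i$, its Laplacian acts by $(Lw)_i=\sum_ja_{ij}(w_i-w_j)$. Let $\bar w$ be the mean of the $w_i$, and let $\Pi$ be the orthogonal projection $(\Pi w)_i=\bar w$.

If $\mathcal G$ is connected, the pseudoinverse satisfies $L^+L=I-\Pi$. Let $l_2$ be the least positive eigenvalue of $L$. Along $\dot w=-Lw+b$ we have $\dot{\bar w}=\bar b$ and
\begin{equation}\label{eq:cons}
\tfrac{d}{dt}|w-\Pi w|^2\le-l_2|w-\Pi w|^2+|b|^2/l_2 .
\end{equation}

\subsection{System passivity}

Consider $\dot x=g(x,u)$, $y=h(x)$, with $g,h$ continuous. We call this system \emph{passive at $(y^*,u^*)$ with shortage $\kappa\ge0$} if there is a nonnegative, radially unbounded $C^1$ function $V$ such that, for all $x$ and $u$,
\begin{equation}\label{eq:pass}
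\dot V\le(y-y^*)^\T(u-u^*)+\kappa\min\{|y-y^*|^2,\,V\}.
\end{equation}
When $\kappa=0$ we simply say passive. This case contains Assumption 4 of \cite{tangyi}. The condition concerns one operating point, so it asks less than passivity at all equilibria \cite{hines}.

\section{Problem Formulation}\label{sec:form}

Consider $N$ agents
\begin{equation}\label{eq:agent}
\dot x_i=g_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad u_i,y_i\in\R^p,
\end{equation}
where $g_i$ and $h_i$ are continuous. These maps and the state dimensions are unknown. Put $n=Np$ and $y=\col(y_1,\dots,y_N)$. At time $t$, agent $i$ measures $y_i(t)$ and its marginal cost $F_i(y(t))\in\R^p$. It does not know the function $F_i$. The target $y^*$ and the price $\lm^*\in\R^p$ are defined by
\begin{equation}\label{eq:kkt}
F_i(y^*)=\lm^*\quad(i=1,\dots,N),\qquad \sum\nolimits_iy_i^*=\sum\nolimits_id_i^0 .
\end{equation}
If $F_i=\nabla f_i(y_i)$, then $y^*$ minimizes $\sum_if_i(y_i)$ subject to the balance constraint. The problem of \cite{tangyi} is this one with $p=1$, and we call it the \emph{scalar case}. If $F_i=\nabla_{y_i}f_i(y)$, then $y^*$ is the variational equilibrium of a game with a shared constraint.

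\begin{ass}\label{ass:F}
The map $F=\col(F_1,\dots,F_N)$ is $\mu$-strongly monotone and $\ell$-Lipschitz, where $\mu,\ell>0$ are known. Its Jacobian is $\ell'$-Lipschitz, where $\ell'$ is unknown.
\end{ass}

Strong monotonicity and continuity make the solution of \eqref{eq:kkt} exist and be unique \cite[Theorem 2.3.3]{fp}.

\begin{ass}\label{ass:G}
The graph $\mathcal G$ is fixed, undirected and connected. Agent $i$ has a continuous estimate $\hat d_i(t)$ of $d_i^0$, and $|\hat d(t)-d^0|\le C_d\exp(-c_dt)$ for some $C_d,c_d>0$.
\end{ass}

If $d_i^0$ is observed through sinusoidal disturbances of known frequencies, the Luenberger observer used in \cite{tangyi} supplies such an estimate. We do not count its states below.

\begin{ass}\label{ass:P}
Each agent $i$ is passive at $(y_i^*,u_i^*)$ with shortage $\kappa$ and storage function $V_i$, for some unknown $u_i^*$, $\kappa$ and $V_i$.
\end{ass}

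A \emph{controller} is a finite-dimensional system
\begin{equation}\label{eq:gen}
\dot\chi=A(\chi,m),\qquad u=B(\chi,m),\qquad m=\col(y,F(y),\hat d),
\end{equation}
where $A$ and $B$ are continuous and $A$ is Lipschitz in $\chi$ on compact sets of $(\chi,m)$. It is distributed if each agent uses only its own measurements and the controller states of itself and its neighbors.

\emph{A controller {\bf solves} the problem for a class of agents and costs if, for every member of the class and every initial state, every maximal closed-loop solution is bounded and satisfies $y(t)\to y^*$. It solves the problem {\bf uniformly} if, in addition, for each $R$ there is an $R'$, common to the class, with the following property. Whenever
\begin{equation}\label{eq:data}
|y^*|,\ |\lm^*|,\ |u^*|,\ |d^0|,\ \kappa,\ |\chi(0)|,\ \max_iV_i(x_i(0))\ \le R,
\end{equation}
we have $|\chi(t)|\le R'$ and $V_i(x_i(t))\le R'$ for all $i$ and $t\ge0$.}

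Here $N,p,\mathcal G$ and the constants in Assumptions \ref{ass:F} and \ref{ass:G} are held fixed. Uniformity is the usual guarantee of a passivity argument: the stored energy has a bound that does not involve $g_i$ or $h_i$. The formulation excludes discontinuous feedback and gains that grow without bound.

\section{Main Results}\label{sec:main}

\subsection{A model-free controller}

Fix $0<\epsilon\le\mu/(4\ell^2)$ and let $\gamma(k)=\exp\big((1+k^2)^{1/4}\big)$. Agent $i$ runs
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=v_i-\gamma(k_i)e_i, & e_i&=F_i(y)-\lm_i,\\
\dot\lm_i&=\epsilon e_i+\hat d_i-y_i-(L\lm)_i-(Lz)_i,\quad & \dot z_i&=(L\lm)_i,\\
\dot k_i&=\beta(s_i+|\theta_i|^2-k_i)-(Lk)_i, & \dot s_i&=|e_i|^2 .
\end{aligned}
\end{equation}
The second line is a proportional-integral consensus filter \cite{freeman}. It differs from the price dynamics of \cite{yi,tangyi} by the term $\epsilon e_i$. The third line is a synchronized, rate-limited form of the adaptive gain of \cite{wb}.

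The signal $v_i$ comes from an integrator with state $\theta_i$, which replaces the steady-state map. In the scalar case we take
\begin{equation}\label{eq:int1}
v_i=\theta_i\in\R,\qquad\dot\theta_i=-\tanh e_i .
\end{equation}
In the general case, for $\theta=[G\ \ b]\in\R^{n\times(n+1)}$ with $b\in\R^n$, define
\[
\Gamma(G)=G+(I+G_s^2)^{1/2},\qquad\Psi(\theta)=\Gamma(G)^{-1}b .
\]
Since $r+\sqrt{1+r^2}\ge1/(1+2|r|)$, the symmetric part of $\Gamma(G)$ is at least $I/(1+2|G|)$. Hence $\Psi$ is smooth, and $\Psi$ and its derivative grow at most polynomially. Let $e^{[i]}\in\R^n$ have $e_i$ in block $i$ and zeros elsewhere. We take
\begin{equation}\label{eq:int2}
v_i=\text{block $i$ of }\Psi(\theta_i),\qquad
\dot\theta_i=\tanh\big(e^{[i]}[\Psi(\theta_i)^\T\ \ {-1}]\big)-(L\theta)_i .
\end{equation}
For \eqref{eq:int2}, but not for \eqref{eq:int1}, each agent must know $N$ and its own index.

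Throughout this subsection Assumptions \ref{ass:F}--\ref{ass:P} hold, and we consider a closed-loop solution that satisfies \eqref{eq:data}. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $R$, $\epsilon$ and the quantities held fixed in Section \ref{sec:form}. The letter $P$ denotes any bound $C(1+|\bar k|)^j$ with a fixed integer $j$.

Let $z^*$ solve $Lz^*=d^0-y^*$ and $\Pi z^*=\Pi z(0)$. Put
\begin{gather*}
\tilde y=y-y^*,\quad\tilde F=F(y)-F(y^*),\quad\tilde d=\hat d-d^0,\quad\tilde\lm_i=\lm_i-\lm^*,\quad\tilde z=z-z^*,\\
\zeta=\col(\tilde\lm,\tilde z),\qquad X=\col(\tilde y,\zeta).
\end{gather*}
Then $e=\tilde F-\tilde\lm$, $|e|\le C|X|$, $\Pi\tilde z\equiv0$, and
\begin{equation}\label{eq:err}
\dot\lm=\epsilon e+\tilde d-\tilde y-L\tilde\lm-L\tilde z,\qquad\dot z=L\tilde\lm .
\end{equation}

Let $H$ be the Jacobian of $F$ at $y^*$. Set $D=I-\epsilon H$ when \eqref{eq:int1} is used, and $D=I$ when \eqref{eq:int2} is used. In both cases $D=\mathrm{diag}(D_iI_p)$ with scalars $D_i\in[\frac34,1]$. These weights appear only in the analysis. The first lemma shows that the measured signal $e$ is strictly passive in $D\tilde y$, and that it determines $\tilde y$ up to a total derivative and a quadratic error.

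\begin{lem}\label{lem:price}
There are a quadratic form $W$ with $c|\zeta|^2\le W\le C|\zeta|^2$, and constant matrices $Q,K$ with $|Q|,|K|\le C$ and $Q_s\succeq cI$, such that
\begin{gather}
\dot W\le\tilde y^\T De-c|X|^2+C|\tilde d|^2,\label{eq:W}\\
|D\tilde y-Q^\T e-K\dot\zeta|\le C(|X|^2+|\tilde d|).\label{eq:exp}
\end{gather}
When \eqref{eq:int1} is used, $Q$ is symmetric.
\end{lem}
\pb By \eqref{eq:err} and the bound $|(D-I)\tilde y|\le\epsilon\ell|\tilde y|$,
\begin{align*}
\tfrac{d}{dt}\tfrac12|\zeta|^2-\tilde y^\T De
&\le-\epsilon|\tilde\lm|^2-\tilde y^\T D\tilde F+\tilde\lm^\T\big(\epsilon\tilde F+(D-I)\tilde y+\tilde d\big)\\
&\le-\epsilon|\tilde\lm|^2-(\mu-\epsilon\ell^2)|\tilde y|^2+2\epsilon\ell|\tilde\lm||\tilde y|+|\tilde\lm||\tilde d|\\
&\le-\tfrac\epsilon4|\tilde\lm|^2-\tfrac\mu4|\tilde y|^2+C|\tilde d|^2 .
\end{align*}
Also $\frac{d}{dt}\tilde\lm^\T L\tilde z\le-\frac12|L\tilde z|^2+C(|\tilde\lm|^2+|\tilde y|^2+|\tilde d|^2)$ and $|L\tilde z|\ge l_2|\tilde z|$. So $W=\frac12|\zeta|^2+c'\tilde\lm^\T L\tilde z$ satisfies \eqref{eq:W} for a small constant $c'>0$.

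Next, \eqref{eq:err} gives $(I-\Pi)\tilde\lm=L^+\dot z$ and $\epsilon\Pi e=\Pi(\dot\lm+\tilde y-\tilde d)$. Hence
\[
e=(I-\Pi)\tilde F+\epsilon^{-1}\Pi\tilde y+\big(\epsilon^{-1}\Pi\dot\lm-L^+\dot z\big)-\epsilon^{-1}\Pi\tilde d .
\]
The Jacobian is Lipschitz, so $|\tilde F-H\tilde y|\le\ell'|\tilde y|^2$. Up to this error, the first two terms equal $M\tilde y$, where $M=(I-\Pi)H+\epsilon^{-1}\Pi$. For every $a\in\R^n$,
\begin{equation}\label{eq:M}
a^\T Ma\ge\mu|a|^2-\ell|a||\Pi a|+\epsilon^{-1}|\Pi a|^2\ge\tfrac\mu2|a|^2 .
\end{equation}
Multiplying the formula for $e$ by $DM^{-1}$ gives \eqref{eq:exp} with
\[
Q=M^{-\T}D=M^{-\T}(DM)M^{-1}.
\]
If $D=I$, then $Q_s\succeq cI$ by \eqref{eq:M}. If \eqref{eq:int1} is used, then $H$ is diagonal and $M=H+\epsilon^{-1}\Pi D$. Thus $DM=DH+\epsilon^{-1}D\Pi D$ is symmetric and at least $\frac34\mu I$, and so $Q=Q^\T\succeq cI$.
\pe

The second lemma shows that the gains nearly agree and that they dominate the integrators. Write $\gamma_i=\gamma(k_i)$ and $\bar\gamma=\gamma(\bar k)$.

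\begin{lem}\label{lem:gain}
We have $0\le\dot{\bar k}\le1$, and there is a constant $C_1$ such that:
\begin{itemize}
\item[(a)] $\dot{\bar k}\ge1/N$ if $s_i+|\theta_i|^2\ge\bar k+C_1$ for some $i$, and $\dot{\bar k}=0$ if $s_i+|\theta_i|^2\le\bar k-C_1$ for all $i$;
\item[(b)] $\gamma_i\ge c\bar\gamma$, $|\dot\gamma_i|\le C\gamma_i$, and $|\gamma_i-\bar\gamma|+|\dot{\bar\gamma}|\le C\bar\gamma(1+|\bar k|)^{-1/2}$;
\item[(c)] $|\theta_i|\le C(1+|\bar k|)$.
\end{itemize}
\end{lem}
\pb The derivative $\dot{\bar k}$ is the mean of the $\beta$-terms, which lie in $[0,1]$. By \eqref{eq:cons}, $|k_i-\bar k|\le C_1-1$ for a constant $C_1$, and hence $|\dot k_i|\le C$. This gives (a). It also gives (b), because $|(\log\gamma)'(k)|\le(1+|k|)^{-1/2}$.

For both integrators $|\dot\theta_i|\le C$; for \eqref{eq:int2} this uses \eqref{eq:cons}. Moreover $s_i+|\theta_i|^2\ge s_i(0)+|\theta_i|-1$. By (a), there is a constant $C_2$ such that $|\theta_i|\ge\bar k+C_2$ implies $|\dot\theta_i|\le C\dot{\bar k}$. Integrate from the last time at which $|\theta_i|\le\bar k+C_2$, or from $0$ if there is none. Since $\bar k$ is nondecreasing, (c) follows.
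\pe

The matrix $Q$ is unknown. An ordinary integrator is lossless for the supply rate $-e^\T Q(v-u^*)$ only when $Q$ is symmetric. The third lemma shows that \eqref{eq:int2} removes this restriction.

\begin{lem}\label{lem:int}
There are $C^1$ functions of time $S\ge0$, $Y\ge0$ and $\bar v\in\R^n$ such that $S(0)+Y(0)\le C$, $|\theta_i|\le C(1+S)$, and
\begin{gather}
\dot S\le-e^\T Q(\bar v-u^*)+P(|e|^2+Y),\qquad\dot Y\le-cY+P|e|^2,\label{eq:S}\\
|v|+|\bar v|\le P,\qquad|\dot{\bar v}|\le P|e|,\qquad|v-\bar v|^2\le PY.\label{eq:v}
\end{gather}
\end{lem}
\pb We use $|r-\tanh r|\le r^2$ and Lemma \ref{lem:gain}(c). For \eqref{eq:int1}, take $\bar v=v$, $Y=0$ and $S=\frac12(v-u^*)^\T Q(v-u^*)$. The claims follow because $Q$ is symmetric.

For \eqref{eq:int2}, let $\varphi(r)=\int_0^r(t+\sqrt{1+t^2})\,dt$ and define
\[
\Phi(\theta)=\mathrm{tr}\,\varphi(G_s)+\tfrac12|G-G_s|^2+\tfrac12|b|^2-\langle Q,G\rangle-(Qu^*)^\T b .
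\]
Its gradient is $[\Gamma(G)-Q\ \ \ b-Qu^*]$. Since $\Gamma(G)\Psi(\theta)=b$, for every $e\in\R^n$ we have
\begin{equation}\label{eq:lossless}
\big\langle\nabla\Phi(\theta),\,e[\Psi(\theta)^\T\ \ {-1}]\big\rangle=-e^\T Q(\Psi(\theta)-u^*).
\end{equation}

We claim that $\Phi(\theta)\ge c|\theta|-C$. Let $r_j$ be the eigenvalues of $G_s$, with orthonormal eigenvectors $a_j$. Then
\[
\mathrm{tr}\,\varphi(G_s)-\langle Q,G_s\rangle=\sum\nolimits_j\big(\varphi(r_j)-r_j\,a_j^\T Qa_j\big).
\]
Here $c\le a_j^\T Qa_j\le C$, while $\varphi'$ increases from $0$ at $-\infty$ to $\infty$ at $+\infty$. So each summand is at least $c|r_j|-C$. The remaining terms of $\Phi$ are coercive quadratics in $G-G_s$ and $b$. This proves the claim.

Now set $\bar v=\Psi(\bar\theta)$, $Y=\sum_i|\theta_i-\bar\theta|^2$ and $S=N\Phi(\bar\theta)+C$. By \eqref{eq:cons}, $Y\le C$ and $\dot Y\le-cY+P|e|^2$. Together with the claim, this gives $|\theta_i|\le C(1+S)$. The polynomial bounds on $\Psi$ and its derivative give \eqref{eq:v} and
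\[
\big|N\dot{\bar\theta}-e[\bar v^\T\ \ {-1}]\big|\le P(|e|^2+|e|\sqrt Y).
\]
Since $|\nabla\Phi(\bar\theta)|\le P$, identity \eqref{eq:lossless} gives the bound on $\dot S$.
\pe

We can now state the first main result.

\begin{thm}\label{thm:pos}
Consider all agents, costs and data satisfying Assumptions \ref{ass:F}--\ref{ass:P}.
\begin{itemize}
\item[(a)] In the scalar case, the smooth distributed controller \eqref{eq:ctrl}, \eqref{eq:int1} solves the problem uniformly.
\item[(b)] In the general case, the smooth distributed controller \eqref{eq:ctrl}, \eqref{eq:int2} solves the problem uniformly.
\end{itemize}
In both cases $\int_0^\infty|y-y^*|^2dt\le C$.
\end{thm}
\pb The proof has three steps.

\emph{Step 1: no finite escape.} Let $Z=\sum_iD_iV_i/\gamma_i+W$. By Lemma \ref{lem:gain}(b) and \eqref{eq:v}, $|v_i-u_i^*|/\gamma_i\le C$. When we add \eqref{eq:pass} and \eqref{eq:W} with these weights, the terms $\tilde y^\T De$ cancel. We obtain $\dot Z\le CZ+C|\tilde y|-c|X|^2+C$, and therefore
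\begin{equation}\label{eq:Z}
\dot Z+c|X|^2\le C(Z+1).
\end{equation}
So $x,\lm,z,s$ are bounded on bounded intervals. The same holds for $k$ and $\theta$ by Lemma \ref{lem:gain}. Every maximal solution is thus defined on $[0,\infty)$.

\emph{Step 2: an energy inequality.} Let
\[
U=\sum\nolimits_iD_iV_i+S+\bar\gamma W+\sqrt{\bar\gamma}\,Y-(K\zeta)^\T(\bar v-u^*).
\]
The last term has size at most $P|\zeta|\le\frac12\bar\gamma W+C$, because $\gamma$ grows faster than any polynomial. Hence
\begin{equation}\label{eq:Ulow}
U\ge\tfrac34\sum\nolimits_iV_i+S+\tfrac12W-C .
\end{equation}
By \eqref{eq:pass}, \eqref{eq:exp} and \eqref{eq:v},
\begin{align*}
\sum\nolimits_iD_i\dot V_i\le{}&e^\T Q(\bar v-u^*)+(K\dot\zeta)^\T(\bar v-u^*)-\bar\gamma\,\tilde y^\T De\\
&+P(|X|^2+Y+|\tilde d|)+C\max_i|\gamma_i-\bar\gamma|\,|X|^2 .
\end{align*}
In $\dot U$, the three terms in the first line are cancelled by $\dot S$, by the derivative of the last term of $U$, and by $\bar\gamma\dot W$, respectively. Using \eqref{eq:W}, \eqref{eq:S}, \eqref{eq:v} and Lemma \ref{lem:gain}(b), we get
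\begin{equation}\label{eq:U}
\dot U\le-\Big(c-\frac P{\sqrt{\bar\gamma}}-\frac C{\sqrt{1+|\bar k|}}\Big)\big(\bar\gamma|X|^2+\sqrt{\bar\gamma}\,Y\big)+C\bar\gamma|\tilde d| .
\end{equation}
Since $|\bar k|\le C+t$, we have $\bar\gamma\le C\exp\sqrt t$. So $\int_0^\infty\bar\gamma|\tilde d|\,dt\le C$.

\emph{Step 3: bounds and convergence.} Choose a constant $k^*>\bar k(0)$ such that the first bracket in \eqref{eq:U} is at least $c/2$ whenever $\bar k\ge k^*$. Let $t_1\le\infty$ be the first time at which $\bar k=k^*$. Let $t_0$ be the smaller of $t_1$ and the first time at which some $s_i\ge k^*+C_1$.

For $t<t_1$, both $\bar\gamma$ and $P$ are at most $C$. Then \eqref{eq:S} gives $\int_0^tY\le C(1+\int_0^t|X|^2)$, and \eqref{eq:U} gives
\begin{equation}\label{eq:early}
U(t)\le C\Big(1+\int_0^t|X|^2\Big),\qquad t<t_1 .
\end{equation}
The definition of $t_0$ gives $\int_0^{t_0}|e|^2\le C$. By \eqref{eq:W}, $\dot W\le C|e|^2-c|X|^2+C|\tilde d|^2$, so $\int_0^{t_0}|X|^2\le C$.

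Suppose that $t_0<t_1$. Then $Z(t_0)\le C$ by \eqref{eq:Ulow} and \eqref{eq:early}. On $[t_0,t_1)$ we have $\dot{\bar k}\ge1/N$ by Lemma \ref{lem:gain}(a), so $t_1-t_0\le C$. Now \eqref{eq:Z} gives $\int_{t_0}^{t_1}|X|^2\le C$.

In every case, $U(t)\le C$ and $\int_0^t|X|^2\le C$ for $t<t_1$. For $t\ge t_1$ we have $\bar k\ge k^*$, and \eqref{eq:Ulow} and \eqref{eq:U} extend both bounds to all $t$. It follows that $V_i$, $|\lm_i|$, $|z_i|$, $|\theta_i|$ and $|s_i|$ are at most $C$. By Lemma \ref{lem:gain}(a), so are $|\bar k|$ and $|k_i|$.

Finally, $x$ and $u$ are bounded, so $\dot x$ is bounded and $y$ is uniformly continuous. Since $\tilde y$ is square integrable, Barbalat's lemma \cite{khalil} gives $\tilde y\to0$.
\pe

\begin{rem}
A fixed PI law does not suffice for monotone operators. Take the passive plant $\dot y=au$ with $a>0$, and $F(y)=Hy$ with $H_s\succ0$ and a nonreal eigenvalue $\sigma$. Under $u=-kF-\int F$, some poles solve $s^2+a\sigma(ks+1)=0$. For small $a$ they are asymptotic to $\pm\sqrt{-a\sigma}$, so one is unstable.

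The output $\Psi$ has the certainty-equivalence form of adaptive control. Choosing it so that a potential is conserved, as in \eqref{eq:lossless}, is the idea behind Blackwell's approachability theorem and its potential-based versions \cite{blackwell,hart}. The link between bounded regret and passivity appears in \cite{cheung}.
\end{rem}

\subsection{Necessity of Lipschitz Hessians}

The Lipschitz constant $\ell'$ was used only in \eqref{eq:exp}. We now show that no design avoids it. For a controller \eqref{eq:gen}, let
\[
\varpi_R(r)=\sup\big\{|B(\chi,m)-B(\chi,m')|:\ |\chi|,|m|,|m'|\le R,\ |m-m'|\le r\big\}.
\]
We say that the controller is \emph{smoother than $\w$} if $\varpi_R(r)=o(\w(r))$ as $r\to0$, for every $R$. Every controller is smoother than $\w\equiv1$.

The mechanism is as follows. An output that stays at distance $\delta$ from the minimizer leaves the minimizer uncertain by about $\delta\w(\delta)$. Since $u^*$ is also unknown, the controller can be made to supply power of that order. Its feedback can extract only about $\delta\varpi_R(\delta)$.

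Fix a gauge $\w$, a controller smoother than $\w$, and $\chi(0)$. Take $N=2$ and $\hat d\equiv d^0=0$. Give the agents the costs $f(y_1)$ and $f(-y_2)$, where $f\in\mathcal C_\w$. Then $y^*=\col(y_f,-y_f)$ and $\lm^*=0$. Changing the signs of $y_2,u_2,F_2$ preserves passivity, so we may treat both agents as having the cost $f$ and the target $y_f$. Let $m_f$ be the measurement when $y_1=y_2=y_f$.

Let $\iota$ be the first unit vector of $\R^p$. Fix a smooth function $\psi$, supported in the open unit ball, with $\psi(y)=\iota^\T y$ for $|y|\le\frac12$. Suppose that $\nabla f(y)=y-y_f$ near $y_f$. For $0<\nu<\frac12$ and small $\delta>0$, set
\[
\eta=\nu\delta\w(\delta),\qquad f_\pm(y)=f(y)\mp\eta\delta\,\psi\big((y-y_f)/\delta\big).
\]
These costs have three properties:
\begin{itemize}
\item $\nabla f_\pm=\nabla f$ wherever $|y-y_f|\ge\delta$;
\item $\nabla f_\pm(y)=y-(y_f\pm\eta\iota)$ near the new minimizer $y_f\pm\eta\iota$;
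\item $\|f_\pm-f\|_\w\le C_\psi\nu$, where $C_\psi$ depends only on $\psi$.
\end{itemize}
The last one holds because $\w(\delta)\min\{1,r/\delta\}\le\w(r)$.

Let $R\ge2$. If $|\chi|\le R$ and $\delta\le|y_i-y_f|\le5\delta$ for $i=1,2$, then $|m-m_f|\le10\delta$. Hence, for fixed $\nu$ and $R$,
\begin{equation}\label{eq:key}
|u-B(\chi,m_f)|\le\varpi:=\varpi_R(10\delta),\qquad\text{and}\qquad\delta\varpi/\eta\to0\ \text{ as }\delta\to0 .
\end{equation}

For $p=1$ we first construct output signals, and afterwards agents that produce them. A \emph{script} is a triple $(f,u^*,\xi)$ with $f\in\mathcal C_\w$, $u^*\in\R^2$, and $\xi\colon[0,\infty)\to\R^2$ bounded and measurable. The distance between scripts is the sum of the distances in $\|\cdot\|_\w$, $|\cdot|$ and the supremum norm. Drive the controller with $y_i=y_f+\xi_i(t)$, and let
\[
E_i(t)=\int_0^t\xi_i\,(u_i-u_i^*)\,dt'
\]
be the energy supplied to agent $i$.

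The script is \emph{feasible up to $T$} if $\chi$ exists and $E_1,E_2>-1$ on $[0,T]$. Its \emph{height} at $T$ is $\max\{|\chi(T)|,E_1(T)\}$. It is \emph{simple with horizon $T$} if it is feasible up to $T$ and moreover:
\begin{itemize}
\item $\xi$ is smooth and supported in $(0,T)$;
\item $f$ is smooth, $\|f-\frac12|\cdot|^2\|_\w<\frac12$, and $f'(y)=y-y_f$ near $y_f$.
\end{itemize}
We use the following consequence of Gronwall's inequality. Suppose that $\chi$ exists on $[0,T]$. Then $\chi$ and $E_i$ change uniformly little on $[0,T]$ if $f$ and $u^*$ change little, and $\xi$ changes little in $L^1[0,T]$ within a fixed bound.

\begin{lem}\label{lem:ext}
Every neighborhood of a simple script with horizon $T_0$ contains simple scripts with horizons $T_1>T_0$ and arbitrarily large heights at $T_1$.
\end{lem}
\pb Let $(f,u^*,\xi)$ be the script and let $R>|\chi(T_0)|+2$. Choose $\Delta\in(0,1)$ with $\|f-\frac12|\cdot|^2\|_\w+\Delta<\frac12$. Take it so small that all scripts within distance $3\Delta$ lie in the given neighborhood, have $E_i>-1+2\Delta$ on $[0,T_0]$, and have $|\chi(T_0)|<R$. Set
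\[
B_R=1+|u^*|+\max_{|\chi|,|m|\le R}|B|,\qquad T=\frac{R+1}{\eta\Delta},
\]
and fix $\nu<\min\{\frac12,\Delta/C_\psi,\Delta/B_R\}$. We will choose $\delta$ small, and then a small period $T_s$ that divides $T$.

We define an output that avoids the interval $(y_f-\delta,y_f+\delta)$. On $[0,T_0)$, let $y_i=y_f+\xi_i$ where $|\xi_i|\ge\delta$, and $y_i=y_f+\delta$ elsewhere. At each time $t_j=T_0+jT_s$ compute $\bar u=B(\chi(t_j),m_f)-u^*$, and let
\[
y_i=y_f+\frac\eta\Delta\bar u_i+
\begin{cases}
\ \ 2\delta&\text{on }[t_j,\,t_j+T_s/2),\\
-2\delta&\text{on }[t_j+T_s/2,\,t_j+T_s).
\end{cases}
\]
Stop at $T_1$, the smaller of $T_0+T$ and the first time after $T_0$ at which $|\chi|=R$. Since $\eta|\bar u_i|/\Delta\le\delta$, we have $\delta\le|y_i-y_f|\le3\delta$ on $[T_0,T_1)$.

Consider the two scripts $(f_\pm,\ u^*\pm(\Delta,\Delta),\ \xi^\pm)$, where $\xi_i^\pm=y_i-y_f\mp\eta$ before $T_1$ and $\xi^\pm=0$ afterwards. Since $|\xi_i^\pm-\xi_i|\le4\delta$, both are within $3\Delta$ of the original script when $\delta$ is small. Before $T_1$ they produce the same measurements, and hence the same $\chi$ and $u$.

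On a full period, $\xi_i^\pm$ has mean $\frac\eta\Delta(\bar u_i\mp\Delta)$ and size at most $4\delta$. By \eqref{eq:key}, $|u-u^*-\bar u|\le\varpi+o(1)$ there. The term $o(1)$ tends to zero with $T_s$, uniformly in $j$, because $\dot\chi$ is bounded and $B$ is continuous. So the increment of $E_i^\pm$ over a full period is at least
\[
T_s\frac\eta\Delta(\bar u_i\mp\Delta)^2-4\delta T_s(\varpi+o(1)).
\]
Over part of a period the increment is at least $-4\delta T_sB_R$. The negative terms add up to at most $4\delta\varpi T+o(1)$. By \eqref{eq:key}, this is less than $\Delta$ for suitable $\delta$ and $T_s$. Thus both scripts are feasible up to $T_1$.

If $|\chi(T_1)|<R$, then $T_1=T_0+T$. Since $(\bar u_1-\Delta)^2+(\bar u_1+\Delta)^2\ge2\Delta^2$,
\[
\tfrac12\big(E_1^+(T_1)+E_1^-(T_1)\big)\ge-1+\eta\Delta T=R .
\]
So in either case one of the scripts has height at least $R$. For that script, replace $\xi^\pm-\xi$ by a smooth function supported in $(0,T_1)$ that is close to it in $L^1$ and has no larger supremum norm. The result is simple, lies in the neighborhood, and has height greater than $R-1$.
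\pe

This leads to the second main result.

\begin{thm}\label{thm:neg}
Let $\w$ be a gauge, let $N=2$ with exact data, and let the costs range over $\mathcal C_\w$. Let \eqref{eq:gen} be any controller, possibly centralized, that is smoother than $\w$. Consider agents that are passive at the optimum with storage $\frac12|x_i-x_i^*|^2$.
\begin{itemize}
\item[(a)] For $p=1$ and every $\chi(0)$, there are costs and continuous agents for which the closed loop has an unbounded solution.
\item[(b)] For $p=1$, the controller does not solve the problem uniformly for smooth agents.
\item[(c)] For $p=2$, it does not solve the problem uniformly for linear time-invariant agents.
\end{itemize}
For $\w\equiv1$, that is, for $C^2$ costs, this applies to every controller \eqref{eq:gen}.
\end{thm}
\pb \emph{Parts (a) and (b).} The script $(\frac12y^2,0,0)$ is simple for a short horizon. Starting from it, Lemma \ref{lem:ext} gives simple scripts $\sigma_j$ with increasing horizons $T_j$, and nested closed balls centered at $\sigma_j$ with radii at most $2^{-j}$. By continuity, we can choose the $j$-th ball so that all its scripts are feasible up to $T_j$ and have height greater than $j$ at $T_j$. The limit $\sigma_\infty$ lies in all the balls. Its signal $\xi$ is continuous, and it vanishes at $0$ and at infinity.

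Let $(f,u^*,\xi)$ be one of the $\sigma_j$ or $\sigma_\infty$. Put $\hat\xi_i(\tau)=\xi_i(-\log\tau)$ for $0<\tau\le1$, and $\hat\xi_i(\tau)=0$ otherwise. Agent $i$ has the state $(q,\rho,\tau)\in\R\times\R^2\times\R$. With $\beta_\rho=\beta(|\rho|^2-1)$, its equations are
\begin{equation}\label{eq:tank}
\begin{aligned}
\dot q&=(1-\beta_\rho)(u_i-u_i^*),\qquad\dot\tau=-\tau,\qquad y_i=q+\beta_\rho\hat\xi_i(\tau),\\
\dot\rho&=J\rho+\beta_\rho\big(q-y_f+\hat\xi_i(\tau)\big)(u_i-u_i^*)\,\rho/|\rho|^2 .
\end{aligned}
\end{equation}
The last term is zero for $|\rho|\le1$. The agent is continuous for $\sigma_\infty$ and smooth for each $\sigma_j$. With $x_i^*=(y_f,0,0)$ and $V_i=\frac12|x_i-x_i^*|^2$, a direct computation gives
\[
\dot V_i=(y_i-y_f)(u_i-u_i^*)-\tau^2 .
\]
So the agent is passive at the optimum.

Start from $q=y_f$, $|\rho|=2$ and $\tau=1$, so that $V_i=5/2$. While the script is feasible, the closed loop has a solution with
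\[
q\equiv y_f,\qquad|\rho|^2=4+2E_i>2,\qquad\beta_\rho\equiv1,\qquad y_i=y_f+\xi_i(t).
\]
For $\sigma_\infty$ this solution is unbounded, which proves (a). For $\sigma_j$ the quantities in \eqref{eq:data} are bounded independently of $j$, while $|\chi|$ or $V_1$ exceeds $j$. This proves (b).

\emph{Part (c).} Let $f=\frac12|y|^2$ and $R>|\chi(0)|+2$. Put $B_R=1+\max_{|\chi|,|m|\le R}|B|$ and fix $\nu<\min\{\frac12,1/(2C_\psi),1/B_R\}$. Then $f_\pm\in\mathcal C_\w$. Set $T=4R^2/\eta$. By \eqref{eq:key}, we can fix $\delta$ so small that $\delta\varpi T<\frac12$. For a large frequency $\Omega$, let each agent be
\[
\dot q=u-\frac q\eta,\qquad\dot\rho=\Omega J\rho+\delta u,\qquad\dot w=\frac q{\sqrt{\eta T}}-\frac wT,\qquad y=q+\delta\rho,
\]
with $q,\rho,w\in\R^2$. Its state $x$ satisfies
\[
\tfrac{d}{dt}\tfrac12|x|^2=y^\T u-\frac{|q|^2}\eta+\frac{w^\T q}{\sqrt{\eta T}}-\frac{|w|^2}T\le y^\T u .
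\]
By linearity, the agent is passive at every equilibrium with storage $\frac12|x-x^*|^2$. The equilibria with outputs $\pm\eta\iota$ are
\[
u^*=\pm a,\qquad q^*=\pm\eta a,\qquad\rho^*=\pm\delta Ja/\Omega,\qquad w^*_\pm=\pm2Ra,
\]
where $(\eta I+\delta^2J/\Omega)a=\eta\iota$. For large $\Omega$ we have $0.8\le|a|\le1$.

Start both agents from $q=0$ and $\rho=3\iota$, and take a closed-loop solution for the cost $f$. The states $w_i$ affect nothing else. Let $T'\le T$ be the largest time up to which
\[
|\chi|\le R,\qquad|q_i|\le\delta,\qquad2\le|\rho_i|\le4\qquad(i=1,2).
\]
On $[0,T']$ we have $\delta\le|y_i|\le5\delta$ and $|u|\le B_R$, so $|q_i|\le\eta B_R<\delta$. Moreover,
\[
\exp(-\Omega Jt)\rho_i(t)-3\iota=\delta\int_0^t\exp(-\Omega Jt')\,u_i(t')\,dt' .
\]
By \eqref{eq:key}, replacing $u$ by $B(\chi,m_f)$ changes the right side by less than $\frac12$. The functions $t\mapsto B(\chi(t),m_f)$ are bounded and equicontinuous, independently of $\Omega$. Summing over periods of length $2\pi/\Omega$ shows that their oscillatory integrals tend to zero uniformly as $\Omega\to\infty$. Thus $2<|\rho_i|<4$ on $[0,T']$ for large $\Omega$. It follows that $|\chi(T')|=R$ or $T'=T$.

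Since $|y_i|\ge\delta$, the same trajectory solves the closed loop on $[0,T']$ for both $f_+$ and $f_-$. For the cost $f_\pm$ take $w_i(0)=w^*_\pm$, so that $|x_i(0)-x_i^*|\le5$. If $T'=T$, then
\[
w_1(T)-w^*_\pm=\frac1{\sqrt{\eta T}}\int_0^T\exp\Big(\frac{t-T}T\Big)\big(q_1(t)\mp\eta a\big)\,dt .
\]
These two vectors differ by $4R(1-\exp(-1))|a|\ge2R$, so one has norm at least $R$. Hence, for one of the two costs, $|\chi|$ reaches $R$ or $V_1$ reaches $R^2/2$. The quantities in \eqref{eq:data} are bounded independently of $R$, and $R$ is arbitrary.
\pe

\begin{cor}\label{cor:iff}
Let $\mathcal G$ be connected, let the data be exact, and let $F_i=\nabla f_i(y_i)$ with $f_i$ ranging over $\mathcal C_\w$. Each of the following holds if and only if $\w(r)=O(r)$ as $r\to0$.
\begin{itemize}
\item[(a)] For $p=1$, some locally Lipschitz controller solves the problem for all continuous agents that are passive at the optimum.
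\item[(b)] For $p=1$, some locally Lipschitz controller solves it uniformly for all smooth such agents.
\item[(c)] For $p=2$, some locally Lipschitz controller solves it uniformly for all linear time-invariant such agents.
\end{itemize}
In that case the controller can be taken smooth and distributed.
\end{cor}
\pb If $\w(r)=O(r)$, apply Theorem \ref{thm:pos} with $\mu=\frac12$ and $\ell=\frac32$. Otherwise $\w(r)/r\to\infty$, so every locally Lipschitz controller is smoother than $\w$, and Theorem \ref{thm:neg} applies. For $N>2$, add agents $\dot x_j=-x_j$, $y_j\equiv0$ with costs $\frac12|y_j|^2$.
\pe

\begin{rem}
The equilibria of \eqref{eq:tank} are exactly $x_i=(r,0,0)$, $u_i=u_i^*$, with $r\in\R$. So these agents satisfy the regulator-equation assumption of \cite{tangyi}, and their steady-state input map is a single constant. For the $C^2$ costs of \cite{tangyi}, Theorem \ref{thm:neg} therefore shows that some model information is indispensable, in the senses (a)--(c). The linear agents in (c) are not minimal, since $w$ is unobservable. Changing a cost where it has not been sampled is the resisting-oracle idea of \cite{ny}. Here it is the agent that keeps the samples away from the minimizer, and passivity limits the energy it may spend on doing so.
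\end{rem}

The condition $\varpi_R=o(\w)$ in Theorem \ref{thm:neg} cannot be weakened to $O(\w)$.

\begin{thm}\label{thm:tight}
Let $\w$ be a gauge with $\w(0+)=0$, and let the data be exact. There is a centralized controller with $\varpi_R=O(\w)$ for every $R$ that solves the problem uniformly for all costs $f_i\in\mathcal C_\w$ and all agents that are passive at the optimum.
\end{thm}
\pb Take $\mu=\frac12$ and $\ell=\frac32$. Let $e=(I-\Pi)F(y)+\epsilon^{-1}\Pi(y-d^0)$ and $k=s+|\theta|^2$, and use
\[
u=\Psi(\theta)-\gamma(k)\,\w(|e|)\frac e{|e|},\qquad\dot\theta=\tanh\big(e[\Psi(\theta)^\T\ \ {-1}]\big),\qquad\dot s=|e|\w(|e|).
\]
The terms containing $\w$ are zero at $e=0$. For $0<|a|\le|a'|$, the values of $e\mapsto\w(|e|)e/|e|$ at $a$ and $a'$ differ by at most
\[
\w(|a-a'|)+2\w(|a|)\min\{1,|a-a'|/|a|\}\le3\w(|a-a'|).
\]
So $\varpi_R=O(\w)$.

We have $e=(I-\Pi)\tilde F+\epsilon^{-1}\Pi\tilde y$. The computation \eqref{eq:M} gives $\tilde y^\T e\ge\frac\mu2|\tilde y|^2$. Hence $|\tilde y|\le C|e|$ and $\tilde y^\T e\ge c|e|^2$. Since $|\tilde F-H\tilde y|\le|\tilde y|\w(|\tilde y|)$, the matrix $Q=M^{-\T}$ satisfies $|\tilde y-Q^\T e|\le C\dot s$. Also $|r-\tanh r|\le|r|\min\{|r|,1\}\le|r|\w(|r|)/\w(1)$. Therefore \eqref{eq:lossless} gives
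\[
\frac d{dt}\Big(\sum\nolimits_iV_i+\Phi(\theta)\Big)\le\big(P-c\gamma(k)\big)\dot s,
\]
where $P$ is now a polynomial bound in $|k|$. The bracket is at most $C$. Because $k\ge s$, it is at most $-1$ once $s$ exceeds a constant. Hence $\sum_iV_i+\Phi(\theta)+s\le C$, which gives the uniform bounds. Finally, $|e|\w(|e|)$ is integrable and uniformly continuous, so $e\to0$ and $y\to y^*$.
\pe

\section{Applications and Discussions}\label{sec:app}

We revisit the three types of agents studied in \cite{tangyi} and check Assumption \ref{ass:P} analytically. Assumption \ref{ass:G} is in force. A tilde denotes the deviation from the equilibrium with output $r=y_i^*$.

\subsection{Inventory Control with Unknown Rates}

An inventory obeys $\dot y_i=-a_iy_i+u_i-b_i$, with deterioration rate $a_i\ge0$ and demand rate $b_i$. It is passive with $V_i=\frac12\tilde y_i^2$ and $u_i^*=a_ir+b_i$. The feedforward term in \cite{tangyi} needs both rates. For strongly convex quadratic costs with known curvature bounds, Theorem \ref{thm:pos}(a) reaches the optimal levels without either rate.

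\subsection{Average Consensus of Uncertain Chua Circuits}

Let each agent be
\[
\dot x_1=\alpha_1(x_2-x_1-\phi(x_1)+u),\qquad\dot x_2=x_1-x_2+x_3,\qquad\dot x_3=-\alpha_2x_2,
\]
with $y=x_1$. The constants $\alpha_1,\alpha_2>0$ and the Lipschitz function $\phi$ are unknown and may differ between agents. The equilibrium is $(r,0,-r)$. The function $V=\frac12(\tilde x_1^2/\alpha_1+\tilde x_2^2+\tilde x_3^2/\alpha_2)$ satisfies
\[
\dot V\le\tilde y\tilde u+\mathrm{Lip}(\phi)\,\tilde y^2,\qquad\tilde y^2\le2\alpha_1V,
\]
so \eqref{eq:pass} holds. With $f_i=\frac12y_i^2$, Theorem \ref{thm:pos}(a) drives every output to $\frac1N\sum_id_i^0$. No inner loop is needed to cancel $\phi$.

\subsection{Non-minimum Phase Agents in a Game}

The agent
\[
\dot x_1=x_2^3,\qquad\dot x_2=-x_1+x_3,\qquad\dot x_3=-x_2^3-x_3+u,\qquad y=x_3
\]
has undamped zero dynamics. With $u^*=r$ and $V=\frac12(x_1-r)^2+\frac14x_2^4+\frac12(x_3-r)^2$, we get $\dot V=\tilde y\tilde u-\tilde y^2$. Suppose that such agents share a resource and have coupled marginal costs $F(y)=Hy+b$. Here $H$ and $b$ are unknown, $H$ may be nonsymmetric, $H_s\succeq\mu I$ and $|H|\le\ell$. Theorem \ref{thm:pos}(b) steers the outputs to the variational equilibrium.

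\section{Conclusions}\label{sec:con}

For strongly convex allocation problems with known curvature bounds and Lipschitz Hessians, passivity at the unknown optimum is all that a smooth distributed controller needs to know about the agents. The same holds for strongly monotone Lipschitz operators with Lipschitz Jacobians. In the senses of Corollary \ref{cor:iff}, no weaker modulus of continuity of the Hessians suffices.

Several questions are not settled here. Below the threshold, for smooth agents, we exclude uniform bounds but not convergence without them. We do not know whether the $O(N^2p^2)$ states per agent in \eqref{eq:int2} can be reduced to a number independent of $N$. Switching graphs, inequality constraints and costs on the inputs are not treated.

\end{document}
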